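# One Slice at a Time: A Short Proof of the Five-Candidate Theorem for Adequacy–Fluency Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

The adequacy–fluency balance of a machine translation meta-evaluation can be set by reweighting the evaluated systems. Shayegh and Kazemi (2026) compute the most uniform such weighting exactly. Their algorithm rests on one theorem: an admissible support has at most five stationary points, these come from a polynomial of degree at most five, and every optimum is stationary on its own support. Their proof diagonalizes the constraint and solves for the Lagrange multiplier, which requires separate treatment of poles, double roots, and a polynomial that may vanish identically. We prove the full theorem without these steps. We write the constraint as a single covariance, which becomes affine once the weighted mean of one argument is fixed. Each value of this mean carries at most one stationary point, and the values that carry one are roots of a quintic with a positive leading coefficient. We also show that five points can occur, and that for $K$ systems the optimal support lies in an explicit family of $O(K^3)$ sets.

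## 1 Introduction

Meta-evaluation in machine translation (MT) compares automatic scorers with human judgments over a pool of translation systems. Human judgments combine adequacy and fluency, and the comparison leans towards the aspect with the larger spread in the pool (Shayegh et al., 2025). The choice of systems therefore affects which scorers appear best.

Shayegh and Kazemi (2026) control this effect by weighting the systems. They prescribe the ratio of the two weighted variances and seek the weighting nearest to uniform that attains it. The problem is non-convex, but they solve it exactly by listing a few candidates on each support. Their main theorem, the *bounded candidate count* (their Theorem 2), says that five candidates per support suffice. Their other theorems describe the reachable targets and shorten the search.

To our knowledge, theirs is the only existing proof of this theorem. Much of its length comes from the choice of unknown. The polynomial is written in the Lagrange multiplier, and two stationary points can share a multiplier. One must then locate the exceptional multipliers and show that they are double roots. The polynomial can also be identically zero, which needs another argument.

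In this work, we use a different unknown. The constraint surface is a union of flat slices, indexed by one weighted mean. Squared distance has only one stationary point on a flat slice, so this mean identifies the point. A single substitution then gives a quintic that cannot vanish identically.

Our contributions are: (1) a self-contained proof of the bounded candidate count, using only an orthogonal projection and Lagrange's multiplier rule; (2) a four-system example showing that five is optimal; and (3) a cubic bound on the number of supports that need to be considered. The first does not depend on the other two.

## 2 Background and Related Work

### 2.1 Reweighting a Sample

Adjusting weights as little as possible to meet moment conditions is known as calibration (Deville and Särndal, 1992). Squared distance from uniform also defines Euclidean likelihood (Owen, 1991). In empirical likelihood, it is standard to treat means as nuisance parameters so that variance and covariance conditions become linear in the weights (Owen, 2001). We use this device with a single mean.

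From Shayegh and Kazemi (2026) we take the problem, the theorem, and the reduction to zero-sum vectors. We also keep their idea for an optimum at which the constraint gradient vanishes, which is to move along lines contained in the constraint set.

### 2.2 Normals to a Quadric

**Solving for the multiplier.** The stationary points are essentially the feet of the normals from a point to a quadric. For a paraboloid, the quintic in the multiplier and the count of five are classical; Aliyev (2024) gives the derivation and its history. The formula for the feet divides by quantities that can vanish when the point lies on a plane of symmetry. The same obstacle is the "hard case" of trust-region methods (Moré and Sorensen, 1983). Bauschke et al. (2022) determine nearest points on rectangular hyperbolic paraboloids in all positions. They rotate a bilinear constraint into a difference of squares and analyze the multiplier in four cases, with further subcases.

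**Using the rulings.** We go in the opposite direction, from a difference of squares to a product. This exposes the classical rulings of the hyperbolic paraboloid. Minimizing distance along each ruling first is folklore for ruled surfaces such as bilinear patches, and we do not claim that idea. Our observation is that it proves the entire theorem, including the singular configurations that take up most of the earlier proof.

## 3 Approach

We first recall the problem, then rewrite its constraint, and then state the theorem.

### 3.1 The Reweighting Problem

Let $a,f\in\mathbb R^K$ hold the adequacy and fluency scores of $K$ systems, and fix a target $\hat\beta\in[0,1]$. For any $w$ with $\mathbf 1^\top w=1$, possibly with negative entries, write

$$\Sigma(x,y;w)=\sum_k w_kx_ky_k-(w^\top x)(w^\top y),\qquad \sigma(x;w)^2=\Sigma(x,x;w).$$

The balance constraint is $b(w)=0$, where

$$b(w)=(1-\hat\beta)\,\sigma(a;w)^2-\hat\beta\,\sigma(f;w)^2 .$$

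The reweighting problem minimizes the collision probability $\|w\|^2$:

$$\min_w\ \tfrac12\|w\|^2\quad\text{s.t.}\quad \mathbf 1^\top w=1,\ \ b(w)=0,\ \ w\ge0. \tag{$\mathcal P$}$$

The support of $w$ is $S(w)=\{k:w_k>0\}$. A set $S$ is *admissible* if it is the support of some feasible point of $(\mathcal P)$. For such a set, we put $w_k=0$ outside $S$ and drop the sign constraints:

$$\min_{w\in\mathbb R^S}\ \tfrac12\|w\|^2\quad\text{s.t.}\quad \mathbf 1^\top w=1,\ \ b(w)=0. \tag{$\mathcal P_S$}$$

Let $u_0$ be the uniform weighting on $S$, and let $V=\{u\in\mathbb R^S:\mathbf 1^\top u=0\}$. Writing $w=u_0+u$ with $u\in V$ gives $\|w\|^2=1/|S|+\|u\|^2$. As in Shayegh and Kazemi (2026), $w$ is a *stationary point* of $(\mathcal P_S)$ if

$$b(w)=0\quad\text{and}\quad u+\eta\,\nabla b(w)=0\ \text{ for some }\eta\in\mathbb R, \tag{1}$$

where the gradient is taken within $V$.

### 3.2 The Balance Constraint as a Covariance

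Let $\tilde a,\tilde f\in V$ be the restrictions of $a,f$ to $S$, with their unweighted means over $S$ subtracted. Set

$$x=\sqrt{1-\hat\beta}\;\tilde a+\sqrt{\hat\beta}\;\tilde f,\qquad y=\sqrt{1-\hat\beta}\;\tilde a-\sqrt{\hat\beta}\;\tilde f .$$

**Proposition 1.** *Let $S$ be admissible. On $u_0+V$ we have $b(w)=\Sigma(x,y;w)$. Either $b$ vanishes identically there, or $x$ and $y$ are linearly independent.*

*Proof.* The form $\Sigma(\cdot,\cdot\,;w)$ is symmetric, bilinear, and unaffected by adding constants to its arguments. The identity is therefore the factorization of a difference of squares.

Suppose $x$ and $y$ are dependent, say $y=\kappa x$ by symmetry. Then $b(w)=\kappa\,\sigma(x;w)^2$. By admissibility, this is zero at some $w$ that is positive throughout $S$. So $\kappa=0$ or $x$ is constant, and in both cases $b\equiv0$. ∎

### 3.3 Counting the Candidates

**Theorem 1** (Bounded candidate count; Shayegh and Kazemi, 2026, Theorem 2). *Let $S$ be admissible.*

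*(a) Problem $(\mathcal P_S)$ has at most five stationary points. Each is given by an explicit formula in a real root of a nonzero polynomial of degree at most five.*

*(b) Every solution $w^\star$ of $(\mathcal P)$ with $S(w^\star)=S$ is one of these points.*

(Proof in Appendix A.1.)

The only nonlinear term of $\Sigma(x,y;w)$ is the product $(w^\top x)(w^\top y)$, so fixing $t=w^\top x$ makes the constraint affine. Part (a) follows by writing (1) in terms of $t$. Part (b) uses the freedom to fix $w^\top y$ instead.

The theorem gives an exact solver for $(\mathcal P)$. Every non-negative stationary point is feasible, and every optimum is such a point. Hence the shortest of them, taken over all admissible supports, is optimal.

## 4 Analysis

### 4.1 Comparison with the Original Proof

Both proofs set aside the trivial case $b\equiv0$, and both use Lagrange's rule where $\nabla b\ne0$. Table 1 compares the remaining work. Our proof also does not need the original standing assumption that the points $(a_k,f_k)$ are distinct.

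| Step | Shayegh and Kazemi (2026) | This work |
|---|---|---|
| Preparation | Pairwise-gap identity and admissible-support theorem | Proposition 1 |
| Linear algebra | Rank, signature, and eigenbasis of the reduced quadratic form | One projection |
| Unknown | The multiplier $\eta$ | The mean $t$ |
| Points per root | One, or up to two at a pole | At most one |
| Poles | Three subcases and a multiplicity count | None to analyze |
| Zero polynomial | Separate argument | Cannot occur |
| Optimum with $\nabla b=0$ | Second-order expansion and a spanning set of null directions | Exchange $x$ and $y$ |

*Table 1: The steps of the two proofs of Theorem 1.*

### 4.2 Further Results

**Sharpness.** In $(\mathcal P_S)$, the point being projected is always the uniform weighting, and the quadric has a special form. These restrictions do not lower the classical count.

**Theorem 2** (Five is attained). *Let $\hat\beta=\frac12$, and let the points $(a_k,f_k)$ be $(1,0)$, $(-1,0)$, $(3,3)$, $(3,-3)$. The full support is admissible and has exactly five stationary points.* (Proof in Appendix A.2.)

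Two of these five points share the multiplier $\eta=-1/18$. The exceptional case of the multiplier approach thus occurs with only four systems.

**Fewer supports.** The same slicing applies when the sign constraints are kept. Put

$$\phi_k=\big(1,\ a_k,\ f_k,\ (1-\hat\beta)a_k^2-\hat\beta f_k^2\big)^\top,$$

and let $\mathcal F$ be the family of sets $\{k:\lambda^\top\phi_k>0\}$ with $\lambda\in\mathbb R^4$.

**Theorem 3** (Few optimal supports). *The support of every solution of $(\mathcal P)$ belongs to $\mathcal F$, and $|\mathcal F|\le2\sum_{i=0}^3\binom{K-1}{i}$.* (Proof in Appendix A.3.)

The largest pool of Shayegh and Kazemi (2026) has $K=16$. There the bound is 1,152, compared with the 65,519 supports over which their search ranges before pruning.

## 5 Conclusion

We gave a short proof of the theorem behind exact adequacy–fluency reweighting. The balance constraint is a covariance, and one weighted mean determines each stationary point. Counting the points then reduces to checking one leading coefficient. We also showed that the count is sharp and that the optimal support lies in a family of cubic size.

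## Limitations

The "closed form" of the original theorem means a formula in a root of the polynomial. Neither proof asserts solvability by radicals. We ran no experiments, so we make no claim about the numerical conditioning of our quintic or the practical speedup from Theorem 3. Finally, our argument needs the quadratic part of the constraint to factor into two linear forms. This generally fails for a constraint on three or more variances.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* If $b\equiv0$ on $u_0+V$, then (1) reads $u=0$. So $u_0$ is the only stationary point. It is also feasible for $(\mathcal P)$ and strictly shorter than every other weighting on $S$, and both parts follow.

By Proposition 1, we may now assume that $x$ and $y$ are linearly independent. Replacing $(x,y)$ by $(x/\|x\|,\ \|x\|\,y)$, we may also assume $\|x\|=1$.

**[Coordinates]** Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto $W=\{v\in V:x^\top v=0\}$. Decompose

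$$u=tx+v,\qquad y=\alpha x+e,\qquad\text{with } t,\alpha\in\mathbb R \text{ and } v,e\in W.$$

Independence gives $e\neq0$. Since $u_0$ is orthogonal to $V$, we have $w^\top x=t$ and $w^\top y=\alpha t+e^\top v$. With $z_k=x_ky_k$, Proposition 1 gives

$$b=z^\top(u_0+tx+v)-t\,(\alpha t+e^\top v)=A(t)+B(t)^\top v, \tag{2}$$

where

$$A(t)=z^\top u_0+(z^\top x)\,t-\alpha t^2,\qquad B(t)=\Pi z-te .$$

**[Part (a)]** In the orthogonal coordinates $(t,v)$, condition (1) is

$$A+B^\top v=0,\qquad v=-\eta B,\qquad t+\eta\,(A'-e^\top v)=0. \tag{3}$$

The first two equations give $A=\eta\|B\|^2$. They also show that $t$ determines the point:

$$v=-\frac{A(t)\,B(t)}{\|B(t)\|^2}\ \text{ if }B(t)\ne0,\qquad v=0\ \text{ if }B(t)=0. \tag{4}$$

With $v=-\eta B$, the third equation is $t+\eta A'+\eta^2\,e^\top B=0$. Multiply it by $\|B\|^4$ and replace $\eta\|B\|^2$ by $A$:

$$\Phi(t):=t\,\|B\|^4+AA'\,\|B\|^2+A^2\,e^\top B=0. \tag{5}$$

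This step involves no division, so it holds at every stationary point. Since $\deg A\le2$ and $B$ is affine, each term of $\Phi$ has degree at most five. The coefficient of $t^5$ is

$$\|e\|^4+2\alpha^2\|e\|^2-\alpha^2\|e\|^2=\|e\|^2\|y\|^2>0 .$$

Thus $\Phi$ has at most five real roots. Every stationary point is $u_0+tx+v$, with $t$ one of these roots and $v$ given by (4).

**[Part (b)]** Write $w^\star=u_0+u$ and $u=tx+v$. Since $w^\star$ is positive on $S$, it is a local minimizer of $(\mathcal P_S)$. If $\nabla b(w^\star)\neq0$, Lagrange's multiplier rule gives (1).

Suppose $\nabla b(w^\star)=0$. By (2), the component of this gradient in $W$ is $B(t)$, so $B(t)=0$. Changing $v$ with $t$ fixed therefore preserves the constraint. Local minimality of $\|u\|^2=t^2+\|v\|^2$ forces $v=0$, so $u$ is a multiple of $x$.

The identity $b=\Sigma(x,y;\cdot)$ is symmetric in $x$ and $y$. Exchanging their roles shows that $u$ is also a multiple of $y$. By independence $u=0$, and (1) holds with $\eta=0$. ∎

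**Remark.** The proof also shows which roots give stationary points. A real root with $B(t)\neq0$ always does: take $\eta=A/\|B\|^2$ and divide (5) by $\|B\|^4$ to recover (3). At most one $t$ has $B(t)=0$. By (3), its point $u_0+tx$ is stationary exactly when $A(t)=0$ and either $A'(t)\ne0$ or $t=0$.

### A.2 Proof of Theorem 2

*Proof.* Put $s=w_1+w_2$, $p=w^\top a$, and $q=w^\top f$. These are affine coordinates on $\mathbf 1^\top w=1$, because

$$w_1-w_2=p+3s-3,\qquad w_3+w_4=1-s,\qquad w_3-w_4=q/3 .$$

In these coordinates,

$$2b=s-p^2+q^2,\qquad 2\|w\|^2=s^2+(1-s)^2+(p+3s-3)^2+q^2/9 .$$

The weighting $(9,23,9,9)/50$ has $(s,p,q)=(16/25,\,4/5,\,0)$ and hence $b=0$. So the full support is admissible.

Stationarity means that $s=p^2-q^2$ and that the derivatives of $\|w\|^2+2\eta b$ vanish:

$$11s+3p-10+\eta=0,\qquad p+3s-3-2\eta p=0,\qquad q\left(\tfrac19+2\eta\right)=0 .$$

**[Case $q=0$]** Here $s=p^2$ and $\eta=10-3p-11p^2$. The remaining equation is

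$$22p^3+9p^2-19p-3=0 .$$

At $p=-2,-1,0,1$, the left side equals $-105,\,3,\,-3,\,9$. It has three distinct real roots, giving three stationary points.

**[Case $q\ne0$]** Here $\eta=-1/18$, and the first two equations give $p=51/58$ and $s=176/261$. Since $p^2>3/4>s$, the choices $q=\pm\sqrt{p^2-s}$ give two more points. ∎

### A.3 Proof of Theorem 3

*Proof.* **[Membership]** Over all $K$ systems, put

$$X=\sqrt{1-\hat\beta}\;a+\sqrt{\hat\beta}\;f,\qquad Y=\sqrt{1-\hat\beta}\;a-\sqrt{\hat\beta}\;f .$$

As in Proposition 1, $b(w)=\Sigma(X,Y;w)$. Let $w^\star$ solve $(\mathcal P)$, and set $p=X^\top w^\star$. The polytope

$$w\ge0,\qquad \mathbf 1^\top w=1,\qquad X^\top w=p,\qquad \sum_kw_k(X_k-p)Y_k=0$$

contains $w^\star$ and lies in the feasible set of $(\mathcal P)$. Hence $w^\star$ minimizes $\frac12\|w\|^2$ on it.

At a minimizer of a smooth function under affine constraints, the Karush–Kuhn–Tucker conditions hold without further qualification (Nocedal and Wright, 2006, Chapter 12). They give $w_k^\star=h_k+\gamma_k$, where $\gamma_k\ge0$, $\gamma_kw_k^\star=0$, and

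$$h_k=c_0+c_1X_k+c_2(X_k-p)Y_k$$

for some constants $c_0,c_1,c_2$. Therefore $w_k^\star=\max(h_k,0)$. Since $X_kY_k$ is the last entry of $\phi_k$, we have $h_k=\lambda^\top\phi_k$ for some $\lambda$ independent of $k$. So $S(w^\star)\in\mathcal F$.

**[Counting]** We use Theorem 1 of Cover (1965). If $K$ vectors in $\mathbb R^d$ are in general position, meaning that any $d$ or fewer are linearly independent, then linear functionals induce exactly $2\sum_{i=0}^{d-1}\binom{K-1}{i}$ strict sign patterns on them.

For each set in $\mathcal F$, choose a defining $\lambda$. Lowering its first entry slightly keeps the set unchanged and makes every $\lambda^\top\phi_k$ nonzero. A sufficiently small generic perturbation of the $\phi_k$ preserves these finitely many sign patterns and puts the vectors in general position. Cover's theorem with $d=4$ gives the bound. ∎
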